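# Sum-Product-Quotient Networks Subsume Signed Circuits and Neural Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum-Product-Quotient Networks (SPQNs) add a conditioning node to Sum-Product Networks. They were known to be more succinct on particular distributions, apparently at the price of tractable marginalization. We prove that they simulate, with polynomial overhead, every tractable model given by an arithmetic circuit. If a strictly positive distribution has a small circuit, with rational weights of either sign and no structural constraints, then it has a small SPQN with positive weights that returns every marginal exactly. This covers determinantal point processes, squared circuits and probabilistic generating circuits. A distribution with zeros can be represented exactly, or with all its marginals to exponential accuracy, while exact marginals may require exponential size. The same construction simulates recurrent networks and logarithmic-depth transformers. Under standard complexity assumptions, SPQNs are strictly more expressive than both arithmetic circuits and autoregressive models.

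## 1 Introduction

A Sum-Product Network (SPN; Poon and Domingos, 2011) evaluates any marginal of its distribution in one pass through a graph of sums and products. The conditions that allow this also limit the model. For example, the uniform distribution on spanning trees needs SPNs of exponential size, although its marginals are determinants (Martens and Medabalimi, 2014).

Two families of models go further. The first allows negative weights. It includes determinantal point processes (DPPs; Kulesza and Taskar, 2012), probabilistic generating circuits (Zhang et al., 2021) and sums of squared circuits (Loconte et al., 2025). All of these are arithmetic circuits for a multilinear polynomial, which Broadrick et al. (2025) identify as the common form of the known models with tractable marginalization. The second family, neural autoregressive models, gives up general marginalization.

Sharir and Shashua (2018) proposed a third route. Their Sum-Product-Quotient Networks (SPQNs) keep positive weights and add a node that computes a conditional probability. They separated SPQNs from SPNs with a distribution on triangle-free graphs. They also noted that SPQNs generally lose tractable marginalization, and conjectured an advantage over neural autoregressive models. How SPQNs compare with either family above was left open.

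We show that SPQNs contain both families.

- **Arithmetic circuits.** Every strictly positive distribution with a small arithmetic circuit has a small SPQN that computes all $3^N$ marginals exactly (Theorem 3). So quotients can replace negative weights with no loss of marginalization. Positivity cannot be dropped from this statement (Theorem 5).
- **Neural models.** SPQNs exactly simulate finite-precision recurrent networks and autoregressive networks of logarithmic depth (Theorems 1 and 6).
- **Strictness.** The first inclusion is strict unless $\#\mathsf P\subseteq\mathsf{FP}/\mathrm{poly}$ (Theorem 4). The second is strict if one-way functions exist (Theorem 7).

The proof has two parts. We first show that a quotient lets an observed variable carry a large memory to later variables, and that this memory can be read without error. We then show that an arithmetic circuit can be conditioned on one variable at a time, with a constant number of matrix products per variable.

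Sec. 2 fixes definitions, and sec. 3 gives the two constructions. Sec. 4 derives the comparisons between models, and sec. 5 discusses earlier work. Complete proofs are in app. A.

## 2 Preliminaries

We consider binary variables $X_1,\dots,X_N$. *Evidence* is a string $a\in\{0,1,*\}^N$. Position $i$ is *observed* if $a_i\ne *$, and $a$ is *complete* if all positions are observed. For a distribution $P$, we write $P(a)$ for the marginal probability of the observed values.

We recall the model of Sharir and Shashua (2018). An SPQN is a rooted acyclic graph whose leaves are indicators $\mathbb I[x_i=b]$, equal to $1$ if $a_i\in\{b,*\}$ and to $0$ otherwise. Each internal node is a convex combination with positive weights, a product, or a quotient of a numerator $\mathrm{nu}(v)$ by a denominator $\mathrm{de}(v)$. The output is $\Psi(a)$. We measure size by the number of edges.

The scope $\mathrm{sc}(v)$ is the set of positions of the leaves below $v$. The effective scope $\mathrm{eff}(v)$ is $\{i\}$ at a leaf of $X_i$, the union over the children at a sum or product, and $\mathrm{eff}(\mathrm{nu}(v))\setminus\mathrm{eff}(\mathrm{de}(v))$ at a quotient. The conditioning scope is $\mathrm{cond}(v)=\mathrm{sc}(v)\setminus\mathrm{eff}(v)$.

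**Definition 1.** An SPQN is *tractable* if the following hold.

1. The children of each sum have equal effective scopes.
2. The children of each product have disjoint effective scopes. Moreover, the arrows $c\to c'$, drawn between them whenever $\mathrm{eff}(c)\cap\mathrm{cond}(c')\neq\emptyset$, form no cycle.
3. At each quotient $v$, the effective and conditioning scopes of the denominator are contained in those of the numerator. On all evidence, the denominator is positive and equals the sum of the numerator over the binary values of the variables in $\mathrm{eff}(v)$.

Each node of a tractable SPQN computes a distribution on $\mathrm{eff}(v)$ conditioned on $\mathrm{cond}(v)$ (Sharir and Shashua, 2018, Theorem 1).

**Definition 2.** A *Conditional Mixing Operator* (CMO) computes
$$\frac{\sum_r w_rA_rB_r}{\sum_r w_rA_r},$$
where the $w_r$ are positive and sum to one, each $A_r$ is a possibly empty product of nodes, and each $B_r$ is a nonempty product of nodes. A mixture of the two indicators of one variable is a *valid* CMO. Any other CMO is valid if its children are valid CMOs, its sums and products satisfy conditions 1 and 2, no arrow leads from $B_r$ to $A_r$, and all $B_r$ have the same effective scope. A *CMO network* is an SPQN composed of valid CMOs.

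CMO networks are tractable and strictly positive (Sharir and Shashua, 2018, Proposition 1 and its proof). Tractability alone does not make $\Psi(a)$ a marginal when $a$ contains a $*$, so we name this property separately.

**Definition 3.** An SPQN *computes* $P$ if $\Psi(x)=P(x)$ for all complete $x$. It is *consistent* if also $\Psi(a)=P(a)$ for all evidence $a$.

**Definition 4.** A distribution $P$ *has an arithmetic circuit of size* $s\ge N$ if it is proportional to a function $w:\{0,1\}^N\to\{0,\dots,2^s-1\}$ whose network polynomial
$$f(\lambda)=\sum_x w(x)\prod_{i=1}^N\lambda_{i,x_i}$$
is computed by a circuit with at most $s$ gates. The gates are variables, rational constants of at most $s$ bits, and binary sums and products.

Constants may be negative, and no decomposability is required. Circuits for the generating polynomial or the multilinear extension of $w$ convert to this form with polynomial overhead (Broadrick et al., 2024).

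Finally, a *branching program* is an acyclic graph with a start node, in which each inner node queries an input symbol and has one outgoing edge per answer. Its output is the label of the sink reached, and its size is its number of nodes. Composing programs multiplies their sizes. Each output bit of iterated integer addition, multiplication, comparison and division with remainder has a polynomial-size Boolean formula (Beame et al., 1986), and hence a polynomial-size program. The same holds for polynomial-size threshold circuits of constant depth.

## 3 Recurrent Computation in SPQNs

All our simulations pass through one intermediate model.

**Definition 5.** A *recurrent model* of size $s\ge N$ consists of an initial state $h_1\in\{0,1\}^s$ and, for each position $j$, an update map and two score maps
$$U_j:\{0,1\}^s\times\{0,1\}\to\{0,1\}^s,\qquad n_{j,0},\,n_{j,1}:\{0,1\}^s\to\{0,\dots,2^s-1\}.$$
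The two scores are never both zero, and each output bit of each map has a branching program of size at most $s$. The model is *positive* if no score is ever zero.

On evidence $a$, set $h_{j+1}=U_j(h_j,a_j)$ if $j$ is observed, and $h_{j+1}=h_j$ otherwise. The value of the model is
$$R(a)=\prod_{j:\,a_j\ne *}\frac{n_{j,a_j}(h_j)}{n_{j,0}(h_j)+n_{j,1}(h_j)}.$$

On complete evidence, $R$ is a distribution. The model has $2^s$ states, so unrolling it into an SPN, as one does for a hidden Markov model, takes exponential size.

### 3.1 Variables as Memory

**Theorem 1.** Let $R$ be a recurrent model of size $s$.

(a) If $R$ is positive, some CMO network of size $\mathrm{poly}(s)$ satisfies $\Psi(a)=R(a)$ for all evidence $a$.

(b) In general, some tractable SPQN of size $\mathrm{poly}(s)$ satisfies $\Psi(x)=R(x)$ for all complete $x$.

*Proof Sketch.* A node with effective scope $\{i\}$ is a coin for $X_i$ whose bias depends on earlier variables. We store each bit of $h_i$ in the bias of one such node. Using this node as an $A$-child of a CMO tosses the coin. The denominator then removes $i$ from the effective scope, so coins for $X_i$ can be tossed as often as we like.

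The tosses are noisy, because valid CMOs are strictly positive. We repeat them and apply the inverse of the resulting confusion matrix. Its negative entries are realized by nodes of opposite bias. The only remaining effect of the noise is a known damping factor, which we correct in advance. This lets us run any branching program exactly, and a last CMO divides the two scores. The full proof is in app. A.1. ∎

### 3.2 Conditioning an Arithmetic Circuit

Theorem 1 provides one shallow computation per observed variable. This does not suffice to evaluate a general circuit afresh at each step. The next theorem spreads the work over the steps.

**Theorem 2.** If $P$ has an arithmetic circuit of size $s$, then some recurrent model of size $\mathrm{poly}(s)$ satisfies $R(a)=P(a)$ for all evidence $a$. The model is positive if $P$ is strictly positive.

*Proof Sketch.* An observation changes one input of the circuit from $1$ to $0$. We change it to $1-z^e$ instead, where $z$ is a formal variable, and set $z=1$ at the end. The exponents double over the last $\log N$ observations. Late observations then do not affect the low-order coefficients of the gates, so these can be computed before those observations arrive. One Newton step per observation doubles the number of known coefficients, which keeps pace with the exponents. Since the number of observations is not known in advance, we run one copy for each possible number. The full proof is in app. A.2. ∎

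## 4 Analysis of Expressive Efficiency

### 4.1 Arithmetic Circuits

Combining the two constructions gives our main result.

**Theorem 3.** Let $P$ have an arithmetic circuit of size $s$.

(a) If $P$ is strictly positive, it is computed by a consistent CMO network of size $\mathrm{poly}(s)$.

(b) In general, $P$ is computed by a tractable SPQN of size $\mathrm{poly}(s)$.

(c) For every $k$, some consistent CMO network of size $\mathrm{poly}(s,k)$ computes a distribution within total variation distance $2^{-k}$ of $P$.

*Proof.* Parts (a) and (b) follow from Theorems 1 and 2. For (c), apply (a) to the weights $2^{k+N}w+1$. Their network polynomial is $2^{k+N}f+\prod_i(\lambda_{i,0}+\lambda_{i,1})$. Their distribution is a mixture of $P$ and the uniform distribution, with weight at most $2^{-k}$ on the latter. ∎

The theorem applies to signed SPNs, sums of squared circuits, probabilistic generating circuits and DPPs, with rational parameters and probabilities of polynomial bit length. In particular, part (b) gives an exact polynomial-size SPQN for the spanning tree distribution.

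Consistent SPQNs also reach beyond arithmetic circuits. For a nonempty affine subspace $C\subseteq\mathbb F_2^N$, let $P_C$ be proportional to $2^{N+2}\mathbf 1_C+1$.

**Theorem 4.** Every $P_C$ is computed by a consistent CMO network of size $\mathrm{poly}(N)$. On the other hand:

(a) For some subspaces $C$, every decomposable and complete SPN within total variation distance $1/2$ of $P_C$ has size $2^{\Omega(N)}$.

(b) Unless $\#\mathsf P\subseteq\mathsf{FP}/\mathrm{poly}$, some family $P_C$ has no polynomial-size arithmetic circuits.

*Proof Sketch.* Conditioning an affine space on one coordinate is one pivot step, so Theorem 1 applies. Part (a) holds because a random code has little overlap with any balanced product. Part (b) uses a hard family of Broadrick et al. (2025). The full proof is in app. A.3. ∎

The three parts of Theorem 3 cannot be merged into one.

**Theorem 5.** For infinitely many $N$, there is a DPP with a polynomial-size arithmetic circuit for which every consistent tractable SPQN has size $2^{N^{\Omega(1)}}$. For the uniform distributions on certain linear subspaces of $\mathbb F_2^N$, the size must be at least $2^{N^{1/3-o(1)}}$.

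*Proof Sketch.* Denominators never vanish, so a monotone Boolean circuit decides whether $\Psi(a)>0$. We then apply the lower bounds of Cavalar et al. (2025, 2026). The full proof is in app. A.4. ∎

### 4.2 Neural Autoregressive Models

An *autoregressive model* fixes an order of the variables and draws each one with probabilities proportional to two integer scores, computed from the earlier variables. We call it *layered, of width $s\ge N$ and depth $D$*, if the scores are positive and are computed in $D$ layers of at most $s$ bits, each bit being given by a branching program of size at most $s$ in the previous layer.

This covers the standard architectures in fixed-point arithmetic of polynomial precision. Affine maps, convolutions, ReLU, sigmoid, normalization and softmax attention have constant-depth threshold circuits when exponentials and roots are evaluated by truncated series (Reif and Tate, 1992; Merrill and Sabharwal, 2023; Chiang, 2025). Theorem 1 therefore applies directly to recurrent networks with a constant number of layers per step. For feed-forward models such as PixelCNN and transformers, we can allow logarithmic depth.

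**Theorem 6.** The distribution of a layered autoregressive model of width $s$ and depth $D$ is computed by a CMO network of size $\mathrm{poly}(s,2^D)$.

*Proof Sketch.* We start evaluating each conditional $D$ positions early, once for each guess of the $D$ missing bits, and advance one layer per position. The full proof is in app. A.5. ∎

The converse fails even for autoregressive models of arbitrary depth. Under a standard assumption, this confirms the advantage conjectured by Sharir and Shashua (2018).

**Theorem 7.** Suppose there are one-way functions secure against polynomial-size circuits. Then there are polynomial-size CMO networks whose distributions $\tilde P_m$ have the following property. For every family $Q_m$ of autoregressive models, in any variable orders and with scores computed by polynomial-size Boolean circuits, the total variation distance between $Q_m$ and $\tilde P_m$ exceeds $1/5$ for all large $m$.

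*Proof Sketch.* We mix two networks that apply a one-way function in opposite directions. Inputs and outputs are encoded so that, in every variable order, one of the two outputs is fully revealed while its input is still hidden. Sampling the remaining variables then inverts the function. The full proof is in app. A.6. ∎

Two further statements, proved in app. A.7, explain the role of depth. With auxiliary variables that are always observed, SPQNs capture all of polynomial-time marginalization. Without them, the depth available to an SPQN is bounded in terms of its number of variables.

**Proposition 1.** Let $P$ be proportional to positive integer weights whose sum over the completions of $a$ is computed from $a$ by a Boolean circuit of size $s\ge N$. Then some CMO network of size $\mathrm{poly}(s)$, with $K=2sN$ auxiliary variables, satisfies $\Psi(a,u)=2^{-K}P(a)$ for all evidence $a$ and all $u\in\{0,1\}^K$.

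**Proposition 2.** On complete evidence, a tractable SPQN of size $s\geq N$ can be evaluated by a circuit of binary sums, products and quotients of size $\mathrm{poly}(s)$ and depth $O(N\log^2 s)$.

## 5 Discussion and Related Works

We have shown that positive weights and conditioning suffice to simulate both signed circuits and neural autoregressive models. The model, its tractability conditions and the CMO are due to Sharir and Shashua (2018). Conditional SPNs (Shao et al., 2019) combine SPNs with neural networks through external gating functions. Theorem 1 shows that quotients can carry out such computations inside the network. Broadrick et al. (2025) showed that, unless $\mathsf{FP}=\#\mathsf P$, uniform arithmetic circuits miss some functions with tractable marginals, and suggested that more expressive models may exist. By Theorems 3 and 4, consistent SPQNs are such a model for strictly positive distributions.

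Division was known to replace subtraction for particular polynomials. Examples are Schur and spanning tree polynomials (Fomin et al., 2016) and the basis polynomials of regular matroids (Hertrich et al., 2025). Those results are identities of rational functions. Theorem 3 applies to every circuit and respects the SPQN constraints, but it asserts equality only on evidence in $\{0,1,*\}^N$. It does not give a subtraction-free circuit for the network polynomial. In the tropical setting, a related simulation of efficient optimization appears in *Virtual extended formulations from efficient optimization* (2026).

Several of our tools are borrowed:

- Building one coin from tosses of another is the idea of a Bernoulli factory (Keane and O'Brien, 1994). Undoing known noise with a signed mixture is probabilistic error cancellation (Temme et al., 2017). Hrubeš (2020) carries signed values as perturbations of a positive baseline.
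- Parallel evaluation of circuits by doubling the degree goes back to Valiant et al. (1983). We use Newton iteration with a simultaneous update of the inverse Jacobian, as in Pivoteau et al. (2012). Overlapping background computations are familiar from dynamic complexity (Datta et al., 2019). The exponent schedule, which lets inputs arrive during the iteration, is what we add.
- Codes are a standard source of lower bounds for decomposable circuits (Ďuriš et al., 2004; de Colnet and Mengel, 2020). The passage to Boolean circuits in Theorem 5 follows Hrubeš and Yehudayoff (2021) and Cavalar et al. (2025).
- Lin et al. (2021) proved complexity-theoretic limits on autoregressive models in a given order. To handle all orders we use a row-and-column argument of the kind used for ordered decision diagrams (Wegener, 2000).

Our results concern representation. The polynomial overheads are large, and consistency comes from the chosen weights rather than from the graph alone. Three questions remain:

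1. **Training.** Is there a parametrization of a rich class of SPQNs that stays consistent under gradient steps?
2. **Soft evidence.** Which circuits have small SPQNs that remain exact when the indicators take arbitrary positive values?
3. **General quotients.** Can CMO networks approximate every tractable SPQN with polynomial overhead?

## Appendix A: Deferred Proofs

### A.1 Proof of Theorem 1

Let $\chi_i$ equal $1$, $-1$ or $0$ when $a_i$ is $1$, $0$ or $*$, respectively. Let $\kappa_i=1/2$ if $i$ is observed, and $\kappa_i=1$ otherwise. A *$j$-node with bias $\beta$* is a node with effective scope $\{j\}$, conditioning scope inside $\{1,\dots,j-1\}$, and value
$$\kappa_j(1+\chi_j\beta),$$
where $\beta$ is a function of $a_{<j}$. Its values at $a_j=0$ and $a_j=1$ sum to one, and its value at $a_j=*$ is one.

We build the network incrementally. A function $\beta$ is *available at $j$* once the network contains $j$-nodes with biases $\beta$ and $-\beta$. We use three operations.

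**(O1) Constants.** Any constant $\beta\in(-1,1)$ is available at $j$, by mixing the two indicators of $X_j$ with weights $(1\pm\beta)/2$.

**(O2) Signed combinations.** If $\beta_1,\dots,\beta_k$ are available at $j$ and $\sum_r|t_r|\le1$, then so is $\sum_r t_r\beta_r$. Use a CMO with empty $A_r$. Put weight $|t_r|$ on the node with bias $\mathrm{sign}(t_r)\beta_r$ and the remaining weight on a node with bias $0$, omitting zero weights.

**(O3) Quotients.** Let $\alpha_0,\alpha_1$ be available at $i$, and let $\beta_0,\beta_1$ be available at $j>i$. Then the following is available at $j$:
$$\frac{(1+\chi_i\alpha_0)\beta_0+(1+\chi_i\alpha_1)\beta_1}{2+\chi_i(\alpha_0+\alpha_1)}.\tag{1}$$
Use a CMO with two equal weights, where $A_r$ is the $i$-node with bias $\alpha_r$ and $B_r$ is the $j$-node with bias $\beta_r$. The factor $\kappa_i$ cancels, which gives (1). The summands have effective scope $\{i,j\}$ in the numerator and $\{i\}$ in the denominator. No arrow leads from $B_r$ to $A_r$, since $j\notin\mathrm{sc}(A_r)$. So the CMO is valid, and it is a $j$-node.

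In each operation, negating the $\beta$'s gives the node of opposite bias. By induction all biases lie in $(-1,1)$, so the denominator in (1) is positive. Taking $\alpha_1=\alpha=-\alpha_0$ in (1) gives a *coin toss*:
$$\frac{1-\chi_i\alpha}{2}\,\beta_0+\frac{1+\chi_i\alpha}{2}\,\beta_1.\tag{2}$$

A *register at $i$* is a function $r(a_{<i})\in\{-1,1\}$ such that $r/2$ is available at $i$. Its *query* is $q=\chi_i r\in\{-1,0,1\}$. The constant $1$ is a register at every position, and its query reveals $a_i$. When $i$ is observed, queries therefore reveal all registers at $i$.

**Lemma 1.** Let $q$ be the query of a register at $i<j$, let $\beta_{-1},\beta_0,\beta_1$ be available at $j$, and let $0<\varepsilon<1$. Then $O(\log^2(2/\varepsilon))$ operations make $(1-\varepsilon)\beta_q$ available at $j$.

*Proof.* Let $T=\lceil32\ln(4/\varepsilon)\rceil$. For $0\le k\le T$, choose $e(k)\in\{-1,0,1\}$ so that $1/2+e(k)/4$ is nearest to $k/T$. Define a $3\times3$ matrix by
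$$C_{q,e}=\Pr\big[e(\mathrm{Bin}(T,\tfrac12+\tfrac q4))=e\big].$$
A wrong estimate requires a deviation of at least $1/8$. By Hoeffding's inequality, $1-C_{q,q}\le2\exp(-T/32)\le\varepsilon/2$. In the maximum absolute row sum norm we get $\|I-C\|\le\varepsilon$, and so $\|C^{-1}\|\le1/(1-\varepsilon)$. By (O2), the three functions
$$\gamma_e=(1-\varepsilon)\sum_t(C^{-1})_{e,t}\,\beta_t$$
are available at $j$.

Set $g_{T,k}=\gamma_{e(k)}$. For $0\le k\le m<T$, use (2) with $\alpha=r/2$ to obtain
$$g_{m,k}=(\tfrac12-\tfrac q4)\,g_{m+1,k}+(\tfrac12+\tfrac q4)\,g_{m+1,k+1}.$$
Then on all evidence, $g_{0,0}=\sum_eC_{q,e}\gamma_e=(1-\varepsilon)\beta_q$. ∎

A *$j$-program* is a branching program that makes queries to registers at positions before $j$.

**Lemma 2.** Consider a $j$-program of size $L$ whose sinks are labelled by functions available at $j$. Let $\beta(a)$ be the value at $a$ of the label of the sink reached on $a$. For $0<\delta<1$, the function $(1-\delta)\beta$ can be made available at $j$ with $O(L\log^2(2L/\delta))$ operations.

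*Proof.* Let $\varepsilon=\delta/L$. Number the nodes $0,\dots,L-1$ so that edges lead to smaller numbers, and let $\beta^{(t)}$ be the function computed from node $t$. We make $(1-\varepsilon)^t\beta^{(t)}$ available by induction on $t$. At a sink, use (O2). At an inner node, use (O2) to bring its three successors to the common factor $(1-\varepsilon)^{t-1}$, and apply Lemma 1. The factor at the start node is at least $(1-\varepsilon)^L\ge1-\delta$, so a last use of (O2) finishes the proof. ∎

**Lemma 3.** Let $m(a_{<i})\in\{1,\dots,2^K\}$, and suppose each bit of $m-1$ has an $i$-program of size $L$. Then $\alpha=2m/(2^K+1)-1$ can be made available at $i$ with $\mathrm{poly}(L,K)$ operations.

*Proof.* Write the bits of $m-1$ as $(1+\sigma_k)/2$, with $\sigma_k=\pm1$. Then
$$\alpha=\frac{1}{2^K+1}\sum_{k=0}^{K-1}2^k\sigma_k.\tag{3}$$
Lemma 2, with sinks $\pm2^K/(2^K+1)$ and $\delta=2^{-K}$, provides each function $\frac{2^K-1}{2^K+1}\sigma_k$. The right side of (3) is a convex combination of these. ∎

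**Proof of (a).** We build the states, then the conditionals, then the root.

*States.* By induction on $j$, we turn each bit of $h_j$, written as a sign, into a register at $j$. The bit is computed by the following $j$-program. Query positions $j-1,j-2,\dots$ until an observed position $i$ is found. If there is none, output the bit of $h_1$. Otherwise $h_j=U_i(h_i,a_i)$, so run the program for the required bit of $U_i$, reading $h_i$ from the registers at $i$. This program has size $O(Ns)$. Lemma 2, with sinks $\pm3/4$ and $\delta=1/3$, makes the bit a register.

*Conditionals.* Fix $j$ and write $n_b=n_{j,b}(h_j)$. We need the bias
$$\beta_j=\frac{n_1-n_0}{n_1+n_0}.$$
Let $\Lambda=2^s$, $\theta=\Lambda/(\Lambda+1)$ and $\delta=1/\Lambda$. Define the stretched scores $m_b=\Lambda n_b-n_{1-b}$. Since $1\le n_b<\Lambda$, we have $1\le m_b\le2^{2s}$. Also $m_1-m_0=(\Lambda+1)(n_1-n_0)$ and $m_1+m_0=(\Lambda-1)(n_1+n_0)$. Hence
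$$\beta_j=(1-\delta)\,\theta\,\frac{m_1-m_0}{m_1+m_0}.\tag{4}$$

For $i<j$ and $c\in\{0,1\}$, let $m_b^{i,c}$ be the stretched scores of position $j$ at the state $U_i(h_i,c)$. They are functions of $a_{<i}$. The bits of $m_b^{i,c}-1$ have polynomial-size $i$-programs, obtained by a constant number of compositions with the programs for $h_i$. By Lemma 3 with $K=2s$, we get $\alpha_b^{i,c}$ available at $i$ with
$$1+\alpha_b^{i,c}=\frac{2\,m_b^{i,c}}{2^K+1}.$$
Apply (O3) with $\alpha_b=(2c-1)\alpha_b^{i,c}$, $\beta_0=-\theta$ and $\beta_1=\theta$, and call the result $\gamma^{i,c}$. When $a_i=c$ we have $\chi_i(2c-1)=1$, so
$$\gamma^{i,c}=\theta\,\frac{m_1^{i,c}-m_0^{i,c}}{m_1^{i,c}+m_0^{i,c}}.$$

If $i$ is the last observed position before $j$, then (4) gives $\gamma^{i,a_i}=\beta_j/(1-\delta)$. If no position before $j$ is observed, then $\beta_j/(1-\delta)$ is a constant, and it lies in $(-1,1)$ by (4). Take the $j$-program that searches for the last observed position and ends at the corresponding sink. By Lemma 2, $\beta_j$ is available at $j$.

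*Root.* Multiply the $j$-nodes with biases $\beta_j$, for $j=1,\dots,N$. Their effective scopes are disjoint, and every arrow leads to a later position. So this product is a valid CMO with one summand. Its $j$-th factor is $n_{a_j}/(n_0+n_1)$ if $j$ is observed, and $1$ otherwise. Thus $\Psi=R$ on all evidence. We used polynomially many operations, each adding polynomially many edges. ∎

**Proof of (b).** Allow the constants $\pm1$ in (O1); these are the indicator leaves themselves. Biases now lie in $[-1,1]$. A quotient built by (O3) still meets the scope conditions of Definition 1. Summing its numerator over $a_j\in\{0,1\}$ gives its denominator, because each $B_r$ sums to one and $A_r$ does not depend on $a_j$. So the network is tractable provided the denominator in (1) is positive on all evidence.

Say that a function is *represented at $j$* if it agrees on complete evidence with a function available at $j$. If $\alpha$ represents a sign $r$ at $i$, then on complete evidence the coin toss (2) selects $\beta_0$ or $\beta_1$ according to $\chi_ir$, without error. Its denominator in (1) is identically $2$. We can therefore simulate programs node by node, with no damping. By induction, all bits of all states are represented.

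For $j=1$, the required bias is a constant in $[-1,1]$. For $j>1$, put $i=j-1$ and
$$m_b^{c}=\max\{1,\;n_{j,b}(U_i(h_i,c))\}.$$
Form $\alpha_b^c$ by (3) from representations of the bits of $m_b^c-1$. The coefficients in (3) sum to less than one, so $|\alpha_b^c|<1$ on all evidence. Hence (O3), applied with $\alpha_b=(2c-1)\alpha_b^c$, $\beta_0=-1$ and $\beta_1=1$, has a positive denominator. On complete evidence with $a_i=c$ and both scores nonzero, its bias is $\beta_j$.

A final program tests whether a score is zero. If so, it ends at the appropriate constant $\pm1$. Otherwise it ends at the quotient for $c=a_i$. This represents $\beta_j$, and we take the same root as before. ∎

### A.2 Proof of Theorem 2

For an integer weight function $w$, let $W(a)$ be the sum of $w$ over the completions of $a$. It suffices to maintain $W$.

**Lemma 4.** Suppose we have an initial state, updates $U_j$ and a readout map $\rho$, with polynomially many output bits, each computed by a polynomial-size branching program. Suppose that $\rho(h_{N+1})=W(a)$ whenever $a$ has an observed position. Then a polynomial-size recurrent model has $R(a)=P(a)$ for all $a$, where $P\propto w$. The model is positive if $w>0$.

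*Proof.* Set $n_{j,b}(h)=\rho(U_j(h,b))$. Replace a pair of zero scores by $(1,1)$. If $w>0$, replace every zero score by $1$; in that case only unreachable states are affected.

Before these replacements, $n_{j,b}(h_j)=W(a_{<j},b,*,\dots,*)$. The two scores sum to $W(a_{<j},*,\dots,*)$. If $W(a)>0$, the product defining $R(a)$ therefore telescopes to $P(a)$. If $W(a)=0$, the first prefix of weight zero contributes a zero factor. ∎

Now take a circuit as in Definition 4. Let $\Delta$ be the product of the denominators of its constants, and put $M=1+2^{s+N}\Delta$. The modulus $M$ has $O(s^2)$ bits and is coprime to $\Delta$, so the circuit computes $f$ over $\mathbb Z_M$. Since $0\le W(a)<M$, it suffices to compute $W(a)$ modulo $M$.

Give the inputs $\lambda$ values in $\mathbb Z_M[z]$. The vector $v^*$ of gate values solves a system $G(v)=0$ with one equation per gate. For an input or constant gate $u$, the entry $G_u(v)$ is $v_u$ minus the value of that gate. For a gate with children $u',u''$, it is $v_u-v_{u'}-v_{u''}$ or $v_u-v_{u'}v_{u''}$.

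The system is quadratic. Its Jacobian $J(v)$ is affine in $v$ and does not depend on $\lambda$. In topological order, $J(v)$ is triangular with unit diagonal, so its inverse is a polynomial in its entries. Write $B^*=J(v^*)^{-1}$.

**Lemma 5.** Suppose $v\equiv v^*$ and $B\equiv B^*$ modulo $z^e$. Then
$$v'=v-B\,G(v),\qquad B'=2B-B\,J(v')\,B$$
satisfy $v'\equiv v^*$ and $B'\equiv B^*$ modulo $z^{2e}$.

*Proof.* Work modulo $z^{2e}$. Since $G$ is quadratic, $G(v)\equiv J(v^*)(v-v^*)$. Hence
$$v'-v^*\equiv(I-BJ(v^*))(v-v^*)\equiv0,$$
because both factors are divisible by $z^e$. It follows that $J(v')\equiv J(v^*)$, and so $I-J(v^*)B'\equiv(I-J(v^*)B)^2\equiv0$. ∎

**The state.** The state holds the list of observations so far, their number $t$, and one *track* for each $k\in\{1,\dots,N\}$. Track $k$ provides the answer after exactly $k$ observations. Let $\ell=\lceil\log_2N\rceil$. Track $k$ uses the exponents
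$$e_t=2^{\max\{0,\;\ell-k+t\}},\qquad t=1,\dots,k+1.$$
They satisfy
$$e_{t+1}\le2e_t,\qquad e_{k+1}=2^{\ell+1},\qquad\sum_{t=1}^ke_t<N+2^{\ell+1}<2^{\ell+2}.\tag{5}$$

Let $\lambda^{(0)}$ be the all-ones input. If the $t$-th observation is $X_i=c$, obtain $\lambda^{(t)}$ from $\lambda^{(t-1)}$ by setting $\lambda_{i,1-c}=1-z^{e_t}$. Let $v^{(t)}$ and $B^{(t)}$ be the gate values and inverse Jacobian at $\lambda^{(t)}$. We maintain this invariant:

> After $t\le k$ observations, track $k$ holds $v^{(t)}$ and $B^{(t)}$ modulo $z^{e_{t+1}}$.

For $t=0$ these are constants, which we place in the initial state.

**The update.** When observation $t\le k$ arrives, the track holds $v^{(t-1)}$ and $B^{(t-1)}$ modulo $z^{e_t}$. Since $\lambda^{(t)}\equiv\lambda^{(t-1)}$ modulo $z^{e_t}$, these are also $v^{(t)}$ and $B^{(t)}$ modulo $z^{e_t}$. One application of Lemma 5, with inputs $\lambda^{(t)}$, gives them modulo $z^{2e_t}$. By (5), this restores the invariant. Tracks with $k<t$ are left unchanged.

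**The readout.** After $k$ observations, apply Lemma 5 once more to track $k$. This gives the output gate $f(\lambda^{(k)})$ modulo $z^{2^{\ell+2}}$. The polynomial $f$ is multilinear, and different observations change different inputs. So $f(\lambda^{(k)})$ has degree at most $\sum_{t\le k}e_t$, and by (5) we know all its coefficients. Their sum is its value at $z=1$, which is $W(a)$ modulo $M$.

**Size.** There are $N$ tracks, each with $O(s^2)$ polynomials of $O(N)$ coefficients modulo $M$. The coefficients of $\lambda^{(t)}$ can be read from the list of observations. For fixed $k$ and $t$, each new coefficient is a sum of polynomially many products of a bounded number of known residues. Its bits therefore have polynomial-size branching programs. The full program first reads $t$ and then runs the corresponding one. The same applies to the readout, and Lemma 4 completes the proof. ∎

### A.3 Proof of Theorem 4

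We maintain the points of $C$ that agree with the observations, in the form $\{Gu+g:u\in\mathbb F_2^N\}$. We also store the dimension $d$ of this set, a flag for emptiness, and the number $t$ of observations.

Suppose we observe $X_i=c$. If row $i$ of $G$ is zero, raise the flag when $g_i\ne c$. Otherwise take the first $p$ with $G_{ip}=1$, and set simultaneously
$$g\leftarrow g+(c+g_i)\,G_{\cdot p},\qquad G\leftarrow G+G_{\cdot p}G_{i\cdot},\qquad d\leftarrow d-1.$$
This eliminates $u_p$ using the new equation. The readout is $2^{N-t}$ if the flag is raised, and $2^{N+2+d}+2^{N-t}$ otherwise. All these maps have polynomial-size branching programs. Lemma 4 and Theorem 1(a) give the network.

**(a)** Let $C$ be the row space of a random binary $k\times N$ matrix, with $k=\lfloor N/2\rfloor$. A random $p\times p'$ matrix with $p\le p'$ has rank at most $p-j$ with probability at most $4\cdot2^{-j^2}$. Indeed, there are at most $4\cdot2^{j(p-j)}$ subspaces of dimension $j$, and each lies in the left kernel with probability $2^{-jp'}$. By a union bound, we can fix the matrix so that every set $A$ of columns has rank $r_A\ge\min(k,|A|)-O(\sqrt N)$.

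Let $(A,B)$ be a partition of the variables with $N/3\le|A|\le2N/3$. Let $C_A$ and $C_B$ be the sets of codewords supported in $A$ and in $B$. Then
$$\frac{|C_A||C_B|}{|C|}=2^{\dim C-r_A-r_B}\le2^{-N/3+O(\sqrt N)}.$$
For nonnegative $g(x_A)$ and $h(x_B)$ whose product has total mass at most one, Cauchy–Schwarz gives
$$\sum_{x\in C}\sqrt{g(x_A)h(x_B)}\le\Big(\sum_{x\in C}g(x_A)\sum_{x\in C}h(x_B)\Big)^{1/2}\le\sqrt{|C_A||C_B|}.$$

By Martens and Medabalimi (2014, Theorem 39), the distribution $Q$ of a decomposable and complete SPN of size $s$ is a sum of $O(s^2)$ such products, each with its own partition. Since $\min(\alpha,\sum_l\beta_l)\le\sum_l\sqrt{\alpha\beta_l}$, we get
$$\sum_{x\in C}\min\{1/|C|,\,Q(x)\}\le O(s^2)\,2^{-N/6+O(\sqrt N)}.$$
The distribution $P_C$ is within distance $1/4$ of the uniform distribution on $C$. If $Q$ is within $1/2$ of $P_C$, the left side is therefore at least $1/4$. Hence $s=2^{\Omega(N)}$.

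**(b)** Broadrick et al. (2025, Theorem 4.10) give nonempty affine subspaces $C$ for which the following problem is $\#\mathsf P$-hard: given $a$ and $k$, count the completions of $a$ that lie in $C$ and have Hamming weight $k$.

Suppose these $P_C$ have polynomial-size circuits. Set the inputs according to $a$, multiply each $\lambda_{i,1}$ by $z$, and evaluate the circuit over $\mathbb Z_M[z]/(z^{N+1})$, with $M$ as in app. A.2. The coefficient of $z^k$ is a fixed multiple of the sum of $2^{N+2}\mathbf 1_C+1$ over the completions of weight $k$. Dividing by this multiple, subtracting a binomial coefficient and dividing by $2^{N+2}$ gives the required count. Thus $\#\mathsf P\subseteq\mathsf{FP}/\mathrm{poly}$. ∎

### A.4 Proof of Theorem 5

Take a consistent tractable SPQN of size $s$ for $P$. Replace each sum by OR, each product by AND, and each quotient by its numerator. All weights and denominators are positive. By induction, each Boolean gate is true exactly when the original node is positive. So a monotone circuit of size $O(s)$ in the indicators decides whether $P(a)>0$.

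For a set $S$, let $a^S$ have $*$ on $S$ and $0$ elsewhere. On this evidence, $\mathbb I[x_i=0]$ is the constant $1$, and $\mathbb I[x_i=1]$ is the bit $[i\in S]$. For an $r\times n$ matrix $H$ with $r\le n$, let $F_H(S)=1$ if the columns in $S$ have rank $r$. We use two known lower bounds.

- There are $0/1$ matrices $H$ such that $F_H$, with rank taken over $\mathbb R$, needs monotone Boolean circuits of size $2^{n^{\Omega(1)}}$ (Cavalar et al., 2026, sec. 3.2, the bound behind their Theorem 1.2).
- There are matrices $H$ over $\mathbb F_2$ such that $F_H$ needs monotone Boolean circuits of size $2^{n^{1/3-o(1)}}$ (Cavalar et al., 2025, Theorem 1.5 and sec. 1.2).

In the first case, take the DPP on $r$-subsets $T$ with weights $\det(H_T)^2$. By Cauchy–Binet, its generating polynomial is $\det(H\,\mathrm{diag}(\lambda)H^\top)$. So it has a polynomial-size arithmetic circuit. We have $P(a^S)>0$ exactly when $F_H(S)=1$, which gives the first bound.

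In the second case, take the uniform distribution on $\{(x,y):Hx=y\}\subseteq\mathbb F_2^{n+r}$. Let $y$ be the $k$-th unit vector. The evidence $(a^S,y)$ has positive probability exactly when the columns in $S$ span $y$. The conjunction over $k=1,\dots,r$ is $F_H(S)$, which thus has a monotone circuit of size $O(rs)$. Since $N=n+r\le2n$, the second bound follows. ∎

### A.5 Proof of Theorem 6

Number the variables in the order of the model. We build a positive recurrent model with the same distribution.

The state $h_i$ stores $x_{<i}$. It also has a slot for each position $j$ and each guess $g\in\{0,1\}^D$ of $(x_{j-D},\dots,x_{j-1})$, where indices below $1$ are ignored. Whenever $d=i-(j-D)$ lies in $\{1,\dots,D\}$, this slot holds layer $d$ of the network for position $j$, evaluated on $(x_{<j-D},g)$.

In $h_1$, the slots in use have $j\le D$. They depend only on $g$, so they are constants. The update $U_i$ records $x_i$ and advances each unfinished slot by one layer. It also computes the first layer of the slots for $j=i+D$, whose input $x_{<i}$ is in the state.

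The score maps at position $j$ read the actual last $D$ bits and return the contents of the matching slot. Zero scores occur only in unreachable states, and we replace them by $1$. The model has size $\mathrm{poly}(s,2^D)$, and Theorem 1(a) applies. ∎

### A.6 Proof of Theorem 7

Let $F:\{0,1\}^m\to\{0,1\}^m$ be one-way; we may assume it preserves length. The variables form two $m\times m$ grids $Y^1$ and $Y^2$, together with a block of auxiliary variables.

Under the distribution $P_1$, the grid $Y^2$ and the auxiliary variables are uniform. Let $x_l$ be the parity of column $l$ of $Y^2$. Every entry in row $l$ of $Y^1$ equals $F(x)_l$. Define $P_2$ by exchanging the grids, and let $P=(P_1+P_2)/2$.

**The network.** Take one auxiliary variable for each gate of a circuit that computes $F(x)$ from $Y^2$. A recurrent model reads and stores $Y^2$, then evaluates one gate at each auxiliary variable. It uses scores $(1,1)$ at all these positions. For each entry of $Y^1$, it gives score $20m^2$ to the correct value and $1$ to the other. Its distribution is within $1/20$ of $P_1$.

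Apply Theorem 1(a) to this model and to its counterpart for $P_2$. The effective scope of each root is the set of all variables, so their equal mixture is a valid CMO. Its distribution $\tilde P_m$ is within $1/20$ of $P$.

**The inverter.** Suppose an autoregressive model $Q$ is within $1/5$ of $\tilde P_m$, and hence within $1/4$ of $P$. Let $A$ be the shortest prefix of its order that meets every row of one of the grids. By symmetry, assume this grid is $Y^1$. Then $A$ misses an entire row of $Y^2$, so it misses an entry in each column. Under $P_1$, the variables of $A$ outside $Y^1$ are therefore uniform and independent of $x$.

Given $y=F(x)$ for uniform $x$, fill the entries of $Y^1$ in $A$ according to $y$, and fill the rest of $A$ at random. The resulting assignment $u$ is distributed as the marginal of $P_1$ on $A$. Extend $u$ by sampling the remaining conditionals of $Q$. If the result lies in the support of $P_1$, the column parities of $Y^2$ form a preimage of $y$, because $A$ meets every row of $Y^1$.

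To bound the probability of this event, let $\nu=\min(Q,P_1/2)$ pointwise. Since $P_1/2\le P$, the total mass of $\nu$ is at least $1/2-1/4=1/4$. Write $\nu(u)$, $Q(u)$ and $P_1(u)$ for the marginals on $A$. We have $P_1(u)\ge2\nu(u)$. If $Q(u)>0$, the extension lands in the support of $P_1$ with probability at least $\nu(u)/Q(u)$. By Cauchy–Schwarz, the success probability is at least
$$\sum_{u:\,Q(u)>0}\frac{2\nu(u)^2}{Q(u)}\ \ge\ 2\Big(\sum_u\nu(u)\Big)^2\ \ge\ \frac18.$$
A polynomial-size randomized circuit performs this sampling up to negligible error. Since $F$ is one-way, this can happen for only finitely many $m$. ∎

### A.7 Proofs of Propositions 1 and 2

**Proposition 1.** Place $2s$ auxiliary variables before each $X_j$, all with scores $(1,1)$. The state stores the evidence on $X$ seen so far, initially all $*$. Each auxiliary step evaluates one gate of the two circuits for $W(a_{<j},b,*,\dots,*)$, where $b=0,1$. These two numbers are the scores of $X_j$, with zeros in unreachable states replaced by $1$.

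When all auxiliary variables are observed, they contribute the factor $2^{-K}$. The other factors telescope to $P(a)$ as in Lemma 4. Theorem 1(a) gives the network. ∎

**Proposition 2.** A node with empty effective scope is a distribution on no variables, so it has value $1$. Group the other nodes into $N$ levels by the size of their scope.

A product has at most one child in its own level. Indeed, two such children would have the same scope and disjoint nonempty effective scopes, so their arrows would form a cycle. The denominator of a quotient $v$ is not in the level of $v$, since its scope avoids the nonempty set $\mathrm{eff}(v)$.

Consequently, the vector $y$ of values in one level satisfies $y=Ay+b$. Here $A$ is nilpotent, and the entries of $A$ and $b$ can be computed from lower levels in depth $O(\log s)$. Thus
$$y=\prod_{t=0}^{\lceil\log_2 s\rceil}\big(I+A^{2^t}\big)\,b.$$
Repeated squaring evaluates this in polynomial size and depth $O(\log^2s)$. Doing so for the $N$ levels in turn proves the claim. ∎
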